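\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\algo}{\textsc{NormFit}\xspace}

\title{When Is Single Pass PCA of Matrix Products Exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Bhojanapalli, Sanghavi and Dimakis approximate $A^TB$ from a stream of matrix entries by storing a random sketch together with the column norms. We ask when such side information can remove the sketching error entirely, and whether any other side information could do so more often. The answer is a dichotomy for every rational row space of $[A\ B]$. If the row space satisfies a linear algebraic condition that we call rigidity, the sketch and the norms give $A^TB$ exactly, in space logarithmic in the number of rows $d$. Otherwise every exact algorithm needs $\Omega(d)$ bits, even with a constant number of passes over a randomly ordered stream. For generic data of rank $r\ge2$ with $n$ columns, the dividing line is $n=r(r+1)/2$. Our algorithm is also stable: its error is proportional to the distance of the input from a rigid row space.
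\end{abstract}

\section{Introduction}

Let $A$ and $B$ be tall matrices with $d$ rows and $n$ columns in total, whose entries arrive one at a time in arbitrary order. We want the product $A^TB$, or its top singular components, using memory much smaller than $d$. The case $A=B$ is PCA. If whole rows arrived together, we could add up their outer products. The difficulty is that the entries to be multiplied may be far apart in the stream.

The standard remedy is to maintain $\Pi A$ and $\Pi B$ for a random matrix $\Pi$ with $k$ rows. The product of these sketches has error of order $\|A\|_F\|B\|_F/\sqrt k$, and this rate is optimal in the worst case~\cite{sarlos,cw}. Sharper bounds hold in spectral norm~\cite{cnw}. None of these bounds vanishes on data of exactly low rank, although such data is the ideal input for PCA. Methods that are exact on low rank data need whole rows~\cite{fd,cod} or memory proportional to $d$~\cite{tyuc}. Appendix~\ref{sec:related} discusses earlier work further.

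The algorithm SMP-PCA of Wu et al.~\cite{wbsd} also records the exact column norms, and rescales each sketched column to its true length. Its guarantee still has an additive term that decays like $1/\sqrt k$. Its authors note, however, that rescaling gives the exact inner product of two parallel columns. So at rank one a few counters remove the whole sketching error. This raises our question: \emph{on which low rank inputs can a single pass be exact, and are the column norms the right thing to record?}

{\bf Contributions:}
\begin{itemize}
\item We give an algorithm, \algo, which stores the same kind of summary as SMP-PCA. It fits one inner product on the sketch space to all the column norms at once. The output is exact whenever the row space of $[A\ B]$ is \emph{rigid} (Definition~\ref{def:rigid}). This covers generic data of rank up to about $\sqrt{2n}$.

\item We prove that no other summary does better. On every rational row space that is not rigid, exact computation needs $\Omega(d)$ bits (Theorem~\ref{thm:main}). This holds even if the row space is known in advance, the order is random, and a constant number of passes is allowed. It is our main result.

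\item The lower bound follows from a general statement. For any finite set of allowed rows, a sum of row statistics can be computed in $o(d)$ space only if the statistic is a sum of functions of single entries (Theorem~\ref{thm:rows}). Splitting the stream between two parties cannot prove this, since in some hard cases every such split is easy. We prove instead an asymptotically sharp XOR lemma for entries dealt at random to many parties.

\item For inputs of arbitrary rank, we replace one factor $\|X\|_F$ in the usual error bound for $X=[A\ B]$ by the tail $\|X-X_r\|_F$, times a condition number (Theorem~\ref{thm:stable}). That number is bounded by a constant for random row spaces once $n$ is a large multiple of $r^2$.
\end{itemize}

\section{Problem setting and algorithms}

Let $A\in\R^{d\times n_1}$ and $B\in\R^{d\times n_2}$, and put $X=[A\ B]$ and $n=n_1+n_2$. The stream contains each triple $(t,i,X_{ti})$ once. All our results remain true if zero entries are omitted.

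For lower bounds, an algorithm with $s\ge1$ bits and $T\ge1$ passes has a state in $\{0,1\}^s$. The next state is an arbitrary function of the current state, the current triple, the pass number and a random string, which is not charged as memory. All passes use the same order. The output is a function of the last state and the random string.

{\bf Notations.} We write $X_i$ for column $i$, $X^t$ for row $t$, and $X_r$ for a best rank-$r$ approximation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The upper right $n_1\times n_2$ block of an $n\times n$ matrix $M$ is $M_{AB}$, so $(X^TX)_{AB}=A^TB$. For a subspace $L\subseteq\R^n$, let $P_L$ be the orthogonal projection onto $L$, and let $\cS(L)$ be the space of symmetric $n\times n$ matrices whose rows lie in $L$. We call $L$ \emph{rational} if it is spanned by integer vectors, as is the row space of any integer matrix. The symbols $C_0,C_1,C_2$ denote absolute constants.

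\begin{definition}\label{def:rigid}
A subspace $L$ is \emph{rigid} if every $M\in\cS(L)$ with zero diagonal has $M_{AB}=0$. In that case $\mu(L)$ is the least number $\mu\ge0$ such that
\[
\|M_{AB}\|_F\le\mu\sum_{i=1}^n|M_{ii}|\qquad\text{for all }M\in\cS(L).
\]
\end{definition}

The number $\mu(L)$ is finite, because on a rigid subspace $M_{AB}$ is a linear function of the diagonal. If the rows of $V\in\R^{r\times n}$ form a basis of $L$, then $\cS(L)=\{V^THV:H=H^T\}$. Rigidity then says that the equations $V_i^THV_i=0$, $i\in[n]$, force $V_i^THV_j=0$ for all $i\le n_1<j$. It holds whenever no nonzero quadratic form vanishes at all the points $V_i$. When $A=B$ the two conditions are equivalent.

\subsection{\algo}

Algorithm~\ref{alg} has two modes. In the \emph{exact mode}, $\eps=\infty$, the rows of $\Pi$ are independent, and each row consists of $4$-wise independent uniform signs. In the \emph{stable mode}, $0<\eps\le1$ and $\Pi$ has independent $\mathcal N(0,1/k)$ entries. Neither mode is told the row space.

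\begin{algorithm}[ht]
\caption{\algo}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the entries of $X=[A\ B]$, sketch size $k$, radius $\eps$
\STATE Draw $\Pi\in\R^{k\times d}$. In one pass, accumulate $\wt X=[\wt A\ \wt B]=\Pi X$ and $\|X_i\|^2$ for $i\in[n]$.
\STATE Among symmetric $W\in\R^{k\times k}$ with $\|W-I\|\le\eps$, find one that minimizes Eq.~\eqref{eq:fit}.
\STATE {\bfseries Output:} $\wh M=\wt A^TW\wt B$, in factored form.
\end{algorithmic}
\end{algorithm}

{\bf Step 1: Collect the sketch and the norms.} Both are sums over the arriving entries, so their order does not matter. This step is taken from~\cite{wbsd}.

{\bf Step 2: Fit an inner product to the norms.} We minimize the convex function
\begin{equation}\label{eq:fit}
\sum_{i=1}^n\Big|\wt X_i^TW\wt X_i-\|X_i\|^2\Big|.
\end{equation}
If $X$ has rank $r$, the way $\Pi$ distorts its column space is described by $r(r+1)/2$ numbers. Each column norm gives one linear equation in these numbers. Thus the norm of one column helps to correct the inner products of other columns. The rescaled estimator of~\cite{wbsd} uses only two norms for each inner product.

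{\bf Step 3: Form the product.} A truncated SVD of $\wh M$ can be computed from its factors. By Weyl's inequality, $\|A^TB-\wh M_r\|\le\|A^TB-(A^TB)_r\|+2\|\wh M-A^TB\|$. It therefore suffices to bound $\wh M-A^TB$.

\section{Analysis}

Our main theorem decides, for each row space, whether a single pass in small space can be exact.

\begin{theorem}\label{thm:main}
Let $L\subseteq\R^n$ be a rational subspace of dimension $r$. Let $\mathcal X(L,d,b)$ be the set of integer $d\times n$ matrices with rows in $L$ and entries in $[-b,b]$.
\begin{enumerate}
\item[(a)] Suppose $L$ is rigid, and let $k=\lceil6r+24\ln(1/\gamma)\rceil$. For every $X\in\mathcal X(L,d,b)$ and every order, the exact mode of \algo returns $A^TB$ with probability at least $1-\gamma$. It stores $O(nk\log(2db))$ bits during the pass.
\item[(b)] Suppose $L$ is not rigid. There are $b,c>0$, depending only on $L$ and $n_1$, such that the following holds for all $d\ge1$ and $\eps\ge0$. Suppose an algorithm with $s$ bits and $T$ passes outputs, for every $X\in\mathcal X(L,d,b)$, a matrix $\wh M$ with
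\[
\|\wh M-A^TB\|\le\eps\|A\|_F\|B\|_F,
\]
with probability at least $2/3$ over its random string and a uniformly random order. Then
\[
Ts\ge c\min\{d,1/\eps\}.
\]
In particular, exact computation requires $Ts\ge cd$.
\end{enumerate}
\end{theorem}

For fixed $L$ and $b$ the input occupies $O(d)$ bits, so the bound for exact computation is tight. Part (b) comes from a result that does not involve linear algebra. Call a function $h$ on a set $\cR\subset\Z^n$ \emph{additive} if there are real functions $h_i$ with $h(x)=\sum_ih_i(x_i)$ for all $x\in\cR$. For additive $h$, the sum $\sum_th(X^t)$ needs only a running total.

\begin{theorem}\label{thm:rows}
Let $\cR\subset\Z^n$ be finite, and suppose $h:\cR\to\Z$ is not additive. Then there is $c>0$ with the following property. Draw $d$ rows $X^t$ independently and uniformly from $\cR$, append any fixed number of zero rows, and stream all entries in uniformly random order. Any algorithm with $s$ bits and $T$ passes that outputs $\sum_{t\le d}h(X^t)$ with probability at least $2/3$ has $Ts\ge cd$.
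\end{theorem}

We next turn to inputs that are only close to low rank.

\begin{theorem}\label{thm:stable}
Let $X=[A\ B]$ be any real matrix, let $L$ be any rigid subspace of dimension at most $r$, and let $0<\eps\le1$. If
\[
k\ge C_1\frac{r+\log(n/\gamma)}{\eps^2},
\]
then with probability at least $1-\gamma$ the stable mode of \algo satisfies
\begin{equation}\label{eq:tail}
\|\wh M-A^TB\|_F\le6\big(1+2\mu(L)\big)\,\eps\,\|X\|_F\,\|X-XP_L\|_F,
\end{equation}
and also $\|\wh M-A^TB\|_F\le2\eps\|A\|_F\|B\|_F$.
\end{theorem}

If $L$ is the row space of $X_r$, the last factor in Eq.~\eqref{eq:tail} is $\|X-X_r\|_F$. The following proposition shows that the hypothesis on $L$ is typically met. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

\begin{proposition}\label{prop:generic}
Let $L$ be the row space of $V\in\R^{r\times n}$, where $r\le n$.
\begin{enumerate}
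\item[(a)] If $r=1$, then $L$ is rigid and $\mu(L)\le1/2$.
\item[(b)] If $r\ge2$ and $V$ is generic, then $L$ is rigid if and only if $n\ge r(r+1)/2$.
\item[(c)] If $V$ has independent standard Gaussian entries and $n\ge C_2r^2/\gamma^2$, then with probability at least $1-\gamma$, $L$ is rigid and $\mu(L)\le20$.
\end{enumerate}
\end{proposition}

{\bf Remark 1.} Theorem 3.1 of~\cite{wbsd} has an error term $\eta\,\sigma_r(A^TB)$, with sketch size proportional to $\eta^{-2}$, which remains when $X$ has rank $r$. Theorem~\ref{thm:main} says exactly when such a term can be removed. When it cannot, recording other statistics does not help, and neither do a few extra passes over the entries.

{\bf Remark 2.} The stable mode keeps the known spectral norm guarantee. Let $\tilde r$ be the larger of the stable ranks of $A$ and $B$. By~\cite{cnw}, a Gaussian sketch with $O((\tilde r+\log(1/\gamma))/\eps^2)$ rows gives $\|\wt A^T\wt B-A^TB\|\le\eps\|A\|\|B\|$ with probability $1-\gamma$. Apply this to $(A,B)$, $(A,A)$ and $(B,B)$. Since $\|\wh M-\wt A^T\wt B\|\le\eps\|\wt A\|\|\wt B\|$, we get $\|\wh M-A^TB\|\le3\eps\|A\|\|B\|$ with probability $1-3\gamma$.

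{\bf Remark 3.} The rate in Eq.~\eqref{eq:tail} is optimal. Already for $n=3$ and $r=2$, guaranteeing error $\eps\mu(L)\|X\|_F\|X-XP_L\|_F$ in one pass takes $\Omega(1/\eps^2)$ bits. See Appendix~\ref{app:tight}.

{\bf Remark 4.} For approximation on a row space that is not rigid, our bounds do not match. Theorem~\ref{thm:main} gives $\Omega(1/\eps)$ bits for large $d$, whereas sketching uses $O(1/\eps^2)$ numbers. In Appendix~\ref{app:tight} we show that $k=\Omega(1/\eps^2)$ is necessary on every such row space for estimators that see only a Gaussian sketch and the norms. We have not proved this rate for arbitrary algorithms.

{\bf Computation Complexity.} Step 1 takes $O(k)$ operations per nonzero entry and stores $n(k+1)$ numbers besides $\Pi$. Step 2 is a convex program in $k(k+1)/2$ variables. In the setting of Theorem~\ref{thm:main}(a) it is a linear system. Solving it only to additive accuracy $\zeta$ adds $\mu(L)\zeta$ to Eq.~\eqref{eq:tail}. Step 3 takes $O(nk^2+k^3)$ operations. Only Step 1 touches the $d$ rows.

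\section{Examples}

The following examples are worked by hand. We report no numerical experiments.

{\bf Linear trends.} Let $X_j=u+jv$ for $j\in[n]$, where $u,v\in\R^d$ and $n\ge3$. A quadratic form that vanishes at three of the points $(1,j)$ is zero, so the row space is rigid. Any sketch that preserves the rank gives $A^TB$ exactly. In contrast, the rescaled estimator of~\cite{wbsd} has mean squared error $1/k$ on any two orthogonal unit columns, whatever the other columns are.

{\bf Quadratic trends.} Now let $X_j=u+jv+j^2w$. The matrix $M_{ij}=(i-j)^2$ has zero diagonal and a nonzero block $M_{AB}$, and its rows are quadratics in $j$. Hence the row space is not rigid. Exact computation needs $\Omega(d)$ bits for every $n$, although the rank is only three.

This example also shows why two parties do not suffice for the proof. Let $n\ge5$, and divide the entries between Alice and Bob in any way. Three entries determine a row. Alice sums the outer products of the rows in which she has at least three entries, and Bob does so for the remaining rows. One message of $O(\log d)$ bits then gives $A^TB$.

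{\bf Generic data.} For $n_1=n_2=10^4$, Proposition~\ref{prop:generic} puts generic row spaces of dimension at most $199$ in case (a) of Theorem~\ref{thm:main}. Those of dimension $200$ or more are in case (b).

\section{Conclusion}

For exact computation of $A^TB$ on a given row space, the column norms are the only side information worth keeping. Either they and a small sketch determine the product, or every algorithm needs space linear in the number of rows. In the first case the error grows in proportion to the distance from the row space. Whether approximation in the second case always costs $1/\eps^2$ bits is left open.

\appendix

\section{Technical Lemmas}

The first lemma is the standard Gaussian subspace embedding; see~\cite{woodruff}.

\begin{lemma}\label{lem:ose}
Let $\mathcal U\subseteq\R^d$ be a subspace of dimension at most $m$, and let $0<\eta,\delta<1$. Let $\Pi\in\R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries, with $k\ge C_0(m+\log(1/\delta))/\eta^2$. With probability at least $1-\delta$, we have $|(\Pi u)^T\Pi v-u^Tv|\le\eta\|u\|\|v\|$ for all $u,v\in\mathcal U$.
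\end{lemma}

Fix $p\ge2$. A \emph{weighted $\ell_p$ space} $\cB$ consists of the complex functions on a nonempty finite set, with norm $\|v\|=(\sum_z\omega_z|v(z)|^p)^{1/p}$ for some weights $\omega_z>0$. For a unit vector $u\in\cB$, define the linear functional
\[
J_u(v)=\sum_z\omega_z|u(z)|^{p-2}\,\overline{u(z)}\,v(z).
\]
Then $J_u(u)=1$, and $|J_u(v)|\le\|v\|$ by H\"older's inequality. The next lemma is a form of the classical smoothness of $\ell_p$~\cite{bcl}.

\begin{lemma}\label{lem:smooth}
If $\|u\|=1$ and $J_u(v)=0$, then $\|u+v\|^2\le1+(p-1)\|v\|^2$.
\end{lemma}
\begin{proof}
For real $t$ put $S(t)=\|u+tv\|^p$. This function is twice continuously differentiable, and it is positive because $J_u(u+tv)=1$. We have $S'(0)=p\operatorname{Re}J_u(v)=0$. By H\"older's inequality,
\[
S''(t)\le p(p-1)\sum_z\omega_z|u(z)+tv(z)|^{p-2}|v(z)|^2\le p(p-1)S(t)^{1-2/p}\|v\|^2.
\]
Since $2/p\le1$, it follows that $(S^{2/p})''\le\frac2pS^{2/p-1}S''\le2(p-1)\|v\|^2$. Now apply Taylor's theorem on $[0,1]$.
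\end{proof}

The \emph{norm} of a complex multilinear form on $\cB$ is its largest modulus on arguments of norm at most one. The next lemma improves the trivial bound $2K$ to order $\sqrt{pK}$.

\begin{lemma}\label{lem:cauchy}
Let $\Psi$ be an $m$-linear form on $\cB$ of norm at most one, with $m\le K$. For $\ell\in[m]$, let $\|u_\ell\|=1$, $\|v_\ell\|\le2$ and $J_{u_\ell}(v_\ell)=0$. Then
\[
\Big|\sum_{\ell=1}^m\Psi(u_1,\dots,u_{\ell-1},v_\ell,u_{\ell+1},\dots,u_m)\Big|\le4\sqrt{pK}.
\]
\end{lemma}
\begin{proof}
The sum equals $F'(0)$ for the polynomial $F(z)=\Psi(u_1+zv_1,\dots,u_m+zv_m)$. Lemma~\ref{lem:smooth} gives $|F(z)|\le(1+4p|z|^2)^{K/2}\le\exp(2pK|z|^2)$ for all complex $z$. Cauchy's estimate on the circle $|z|=1/(2\sqrt{pK})$ yields $|F'(0)|\le2\sqrt{epK}\le4\sqrt{pK}$.
\end{proof}

\section{Proofs}

\subsection{Proof overview}

The lower bound has three steps: an XOR lemma, its application to streams, and the construction of a hard set of rows inside $L$. The upper bounds are independent of these steps.

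Let $\Sigma$ be a finite set, let $\nu$ be a distribution on $\Sigma^n$, and let $w:\Sigma^n\to\C$ satisfy $|w|\le1$. Define
\begin{equation}\label{eq:beta}
\beta=\max\Big\{\Big|\E_{x\sim\nu}\,w(x)\prod_{i=1}^n\phi_i(x_i)\Big|\ :\ \phi_i:\Sigma\to\C,\ |\phi_i|\le1\Big\}.
\end{equation}
To \emph{deal} a row $x$ to $K$ players, choose a uniformly random map $\kappa:[n]\to[K]$. The view of player $\ell$ is the element $y_\ell$ of $\cY=(\Sigma\cup\{*\})^n$ whose coordinate $i$ is $x_i$ if $\kappa(i)=\ell$, and $*$ otherwise. Let $|y|$ be the number of coordinates of $y$ other than $*$, and let $\bot$ be the empty view. Now draw $d$ independent rows from $\nu$ and deal them independently. Writing $Y_\ell\in\cY^d$ for the views of player $\ell$, set
\[
\Lambda_d(g_1,\dots,g_K)=\E\Big[\prod_{t=1}^dw(X^t)\prod_{\ell=1}^Kg_\ell(Y_\ell)\Big],\qquad g_\ell:\cY^d\to\C.
\]

\begin{lemma}[XOR lemma for dealt rows]\label{lem:xor}
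If $K\ge4$ and $|g_\ell|\le1$ for all $\ell$, then $|\Lambda_d(g_1,\dots,g_K)|\le\rho_K^d$, where
\[
\rho_K=\big(e\,(K|\cY|)^n\big)^{1/\sqrt K}\Big(\beta+\frac{4n}{K^{1/4}}+\frac{n^2}{K}\Big).
\]
In particular, $\rho_K\to\beta$ as $K\to\infty$.
\end{lemma}

The limit is best possible. If every player multiplies the values $\phi_i(X_{ti})$ over the entries it holds, for a maximizer in Eq.~\eqref{eq:beta}, then $|\Lambda_d|=\beta^d$.

In the second step we take $w=e^{\ii\theta h}$ for a suitable $\theta$ and deduce Theorem~\ref{thm:rows}. The third step is the following lemma.

\begin{lemma}[Hard rows]\label{lem:hard}
Let $L$ be rational and not rigid. There are indices $i\le n_1<j$ and a finite set $\cR\subset L\cap\Z^n$ on which $h(x)=x_ix_j$ is not additive.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:xor}}

We first treat a single row, with an arbitrary multilinear form standing in for all the other rows.

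\begin{lemma}\label{lem:one}
Let $\Psi$ be a $K$-linear form of norm at most one on a weighted $\ell_p$ space $\cB$, with $p\ge2$. Let $f_\ell:\cY\to\cB$ satisfy $\|f_\ell(y)\|\le1$ for all $\ell$ and $y$. For one dealt row $x\sim\nu$,
\[
\big|\E\,w(x)\Psi\big(f_1(y_1),\dots,f_K(y_K)\big)\big|\le\beta+4n\sqrt{p/K}+n^2/K.
\]
\end{lemma}
\begin{proof}
The expectation is affine in each vector $f_\ell(\bot)$, so its modulus is convex in that vector. Changing these vectors one at a time, we may therefore assume that each $u_\ell:=f_\ell(\bot)$ has norm exactly one.

Let $f_{\ell,i,a}$ be the value of $f_\ell$ on the view that has $a$ in coordinate $i$ and $*$ elsewhere. Decompose it as
\[
f_{\ell,i,a}=\phi_{\ell,i}(a)\,u_\ell+v_{\ell,i,a},\qquad\phi_{\ell,i}(a)=J_{u_\ell}(f_{\ell,i,a}).
\]
Then $|\phi_{\ell,i}(a)|\le1$, $\|v_{\ell,i,a}\|\le2$ and $J_{u_\ell}(v_{\ell,i,a})=0$. Put $\phi_i=\frac1K\sum_\ell\phi_{\ell,i}$, so that $|\phi_i|\le1$.

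Fix $x$. We discard the $v$ parts one entry at a time. For injective $\kappa$ and $0\le j\le n$, let $\Psi_j(\kappa)$ be the value of $\Psi$ on the following arguments:
\begin{itemize}
\item slot $\kappa(i)$ holds $\phi_{\kappa(i),i}(x_i)\,u_{\kappa(i)}$, for $i\le j$;
\item slot $\kappa(i)$ holds $f_{\kappa(i),i,x_i}$, for $i>j$;
\item every other slot $\ell$ holds $u_\ell$.
\end{itemize}
Let $S_j=K^{-n}\sum_{\kappa\text{ injective}}\Psi_j(\kappa)$. A random $\kappa$ fails to be injective with probability at most $n^2/(2K)$. All terms involved have modulus at most one, so
\begin{equation}\label{eq:ends}
\big|\E_\kappa\Psi(f_1(y_1),\dots,f_K(y_K))-S_0\big|\le\frac{n^2}{2K},\qquad
\Big|S_n-\Psi(u_1,\dots,u_K)\prod_i\phi_i(x_i)\Big|\le\frac{n^2}{2K}.
\end{equation}

To compare $S_{j-1}$ and $S_j$, fix distinct values $\kappa(i)$ for $i\ne j$. These $n-1$ slots hold the same vectors in $\Psi_{j-1}$ and $\Psi_j$, each of norm at most one. Freezing them leaves a form of norm at most one on the other slots. In $\Psi_{j-1}(\kappa)-\Psi_j(\kappa)$, this form is evaluated at $v_{\ell,j,x_j}$ in slot $\ell=\kappa(j)$, and at $u_{\ell'}$ in every other free slot $\ell'$. By Lemma~\ref{lem:cauchy}, the sum over $\kappa(j)$ has modulus at most $4\sqrt{pK}$. There are at most $K^{n-1}$ choices of the fixed values. Hence
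\[
|S_{j-1}-S_j|\le4\sqrt{p/K}.
\]
Together with Eq.~\eqref{eq:ends}, this shows for every $x$ that
\[
\Big|\E_\kappa\Psi(f_1(y_1),\dots,f_K(y_K))-\Psi(u_1,\dots,u_K)\prod_i\phi_i(x_i)\Big|\le4n\sqrt{p/K}+n^2/K.
\]
Multiply by $w(x)$ and average over $x$. The main term has modulus at most $\beta$, by Eq.~\eqref{eq:beta} and $|\Psi(u_1,\dots,u_K)|\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:xor}]
Take $p=\sqrt K\ge2$ and $\omega=1/(K|\cY|)$. On functions $g:\cY^d\to\C$, use the weighted $\ell_p$ norm given by
\[
\|g\|_{(d)}^p=\sum_{Y\in\cY^d}\omega^{\#\{t\,:\,Y^t\ne\bot\}}\,|g(Y)|^p.
\]
Let $N_d$ be the norm of the multilinear form $\Lambda_d$ on this space. The form $\Lambda_0$ is a product of $K$ scalars, so $N_0=1$.

Suppose $\|g_\ell\|_{(d)}\le1$ for all $\ell$. Separate the first row by setting $f_\ell(y)=\omega^{|y|/p}g_\ell(y,\cdot)$, a function on $\cY^{d-1}$. Since $\omega\le1$, and $|y|\ge1$ for $y\ne\bot$, we have $\|f_\ell(y)\|_{(d-1)}\le1$. The views of a dealt row satisfy $\sum_\ell|y_\ell|=n$. By independence of the rows,
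\[
\Lambda_d(g_1,\dots,g_K)=\omega^{-n/p}\;\E\,w(x)\Lambda_{d-1}\big(f_1(y_1),\dots,f_K(y_K)\big).
\]
Lemma~\ref{lem:one} now gives
\[
N_d\le\omega^{-n/p}\big(\beta+4nK^{-1/4}+n^2/K\big)N_{d-1}.
\]
Finally, if $|g_\ell|\le1$ pointwise, then $\|g_\ell\|_{(d)}^p\le(1+|\cY|\omega)^d\le e^{d/K}$. Therefore $|\Lambda_d(g_1,\dots,g_K)|\le e^{d/p}N_d\le\rho_K^d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rows}}

{\bf Choosing the phase.} The additive functions on $\cR$ are spanned by the indicators of the sets $\{x:x_i=a\}$. Their orthogonal complement in $\R^{\cR}$ therefore has a basis of integer vectors. Since $h$ is not additive, there is $\lambda\in\Z^{\cR}$ with
\begin{equation}\label{eq:lambda}
\sum_{x:\,x_i=a}\lambda_x=0\quad\text{for all }i,a,\qquad m:=\sum_x\lambda_xh(x)\ne0.
\end{equation}
Note that $\sum_x\lambda_x=0$. Let $\Sigma$ be the set of entries that occur in $\cR$, and let $\nu$ be uniform on $\cR$. Put $\theta=\pi/m$ and $w=e^{\ii\theta h}$ on $\cR$, with $w=0$ elsewhere.

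We claim that $\beta<1$. Otherwise a maximizer in Eq.~\eqref{eq:beta} satisfies $w(x)\prod_i\phi_i(x_i)=\zeta$ for every $x\in\cR$, for a constant $\zeta$ of modulus one. Raise this identity to the power $\lambda_x$ and multiply over $x$. By Eq.~\eqref{eq:lambda}, all factors $\phi_i(a)$ and $\zeta$ cancel. What remains is $e^{\ii\pi}=1$, which is false. We can thus fix $K\ge4$ with $\rho_K<1$, depending only on $\cR$ and $h$.

{\bf Cutting the stream.} Generate the random order by giving each matrix position an independent arrival time $\kappa+\xi$, where $\kappa$ is uniform on $[K]$ and $\xi$ is independent and uniform on $[0,1)$. By averaging, we can fix the algorithm's random string, distinct values of all the $\xi$, and the times of the appended zero rows, so that the success probability is still at least $2/3$. The remaining randomness is that of $d$ rows drawn from $\nu$ and dealt to $K$ players. The segment of the stream with times in $[\ell,\ell+1)$ is a function of $Y_\ell$.

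Let the transcript $\tau$ list the states at the ends of all $KT$ segments. It takes at most $2^{KTs}$ values and determines the output $o(\tau)$. For a fixed $\tau$, let $g^\tau_\ell(Y_\ell)$ be the indicator that, in every pass, segment $\ell$ takes the incoming state specified by $\tau$ to the outgoing state specified by $\tau$. The transcript equals $\tau$ if and only if $\prod_\ell g^\tau_\ell(Y_\ell)=1$.

The number $\exp(\ii\theta(\sum_th(X^t)-o(\tau)))$ equals $1$ on success, and always has real part at least $-1$. By Lemma~\ref{lem:xor},
\[
\frac13\le\Big|\sum_\tau e^{-\ii\theta o(\tau)}\Lambda_d(g_1^\tau,\dots,g_K^\tau)\Big|\le2^{KTs}\rho_K^d.
\]
Since $Ts\ge1$, we obtain $(K+2)Ts\ge d\log_2(1/\rho_K)$. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

Let the rows of $V\in\Z^{r\times n}$ form a basis of $L$. Choose $M=V^THV$, with $H$ symmetric, that has zero diagonal and $M_{ij}\ne0$ for some $i\le n_1<j$. Put $q(u)=(V_i^Tu)(V_j^Tu)$ for $u\in\Q^r$. Assume, for a contradiction, that $x_ix_j$ is additive on every finite subset of $L\cap\Z^n$.

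Consider a finitely supported $\lambda:\Q^r\to\R$ whose sum over every level set $\{u:V_m^Tu=a\}$, for $m\in[n]$ and $a\in\Q$, is zero. Clear the denominators in its support and use the homogeneity of $q$. The assumption then gives $\sum_u\lambda_uq(u)=0$. Thus the linear functional $\lambda\mapsto\sum_u\lambda_uq(u)$ factors through the linear map that sends $\lambda$ to its level set sums. Extend the factor linearly to all finitely supported functions on $[n]\times\Q$, and evaluate at point masses $\lambda$. This gives functions $F_m:\Q\to\R$ with
\begin{equation}\label{eq:ridge}
q(u)=\sum_mF_m(V_m^Tu)\qquad\text{for all }u\in\Q^r.
\end{equation}
We may merge terms with parallel $V_m$ and absorb the constant terms, which have $V_m=0$. The sum then runs over a nonempty set $I\subseteq[n]$ for which the $V_m$ are nonzero and pairwise not parallel.

Fix $m\in I$. For each $m'\in I\setminus\{m\}$, choose $z_{m'}\in\Q^r$ with $V_{m'}^Tz_{m'}=0$ and $V_m^Tz_{m'}=1$. Also choose $z_m\in\Q^r$ with $V_m^Tz_m=1$. Write $\Delta_zf(u)=f(u+z)-f(u)$, and apply $\Delta_{z_m}^3\prod_{m'\ne m}\Delta_{z_{m'}}$ to Eq.~\eqref{eq:ridge}. This annihilates the quadratic $q$ and every term with $m'\ne m$. Hence $\Delta_1^{|I|+2}F_m=0$, so $F_m$ agrees on $\Z$ with a polynomial.

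Restricted to $\Z^r$, Eq.~\eqref{eq:ridge} is therefore an identity between polynomials. Its homogeneous part of degree two reads $q(u)=\sum_m\alpha_m(V_m^Tu)^2$ for some real $\alpha_m$. Equivalently,
\[
\tfrac12\big(V_iV_j^T+V_jV_i^T\big)=\sum_m\alpha_mV_mV_m^T.
\]
Taking the trace inner product with $H$ gives $M_{ij}=\sum_m\alpha_mM_{mm}=0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf Part (a).} Reveal the rows of $\Pi$ one at a time. Suppose the rows revealed so far annihilate some nonzero $x$ in the column space of $X$. The next row $\pi$ satisfies $\E(\pi x)^2=\|x\|^2$ and $\E(\pi x)^4\le3\|x\|^4$. By Cauchy--Schwarz, $\pi x\ne0$ with probability at least $1/3$, in which case the rank of the sketch increases. A Chernoff bound gives
\[
\Pr[\operatorname{rank}\wt X<\operatorname{rank}X]\le\Pr[\mathrm{Bin}(k,1/3)<k/6]\le e^{-k/24}\le\gamma.
\]
If the ranks agree, then $X=N\wt X$ for some $N$, and $W=N^TN$ makes Eq.~\eqref{eq:fit} zero. For any minimizer $W$, the matrix
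\[
\wt X^TW\wt X-X^TX=X^T(\Pi^TW\Pi-I)X
\]
therefore has zero diagonal. It lies in $\cS(L)$, so rigidity gives $\wh M=A^TB$. The summary consists of $kn$ integers bounded by $db$, $n$ integers bounded by $db^2$, and $k$ seeds of $O(\log2d)$ bits each.

{\bf Part (b).} Take $i,j$ and $\cR$ from Lemma~\ref{lem:hard}, and let $b\ge1$ bound the entries in $\cR$. Put $d'=\min\{d,\lfloor1/(2\eps nb^2)\rfloor\}$, with $d'=d$ if $\eps=0$. If $d'=0$, then $1/\eps<2nb^2$ and the claim follows from $Ts\ge1$. Otherwise $d'\ge\min\{d,1/\eps\}/(4nb^2)$.

Draw $d'$ rows from $\cR$ and append $d-d'$ zero rows. The result lies in $\mathcal X(L,d,b)$, and
\[
\eps\|A\|_F\|B\|_F\le\eps\|X\|_F^2/2\le\eps d'nb^2/2\le1/4.
\]
When the algorithm succeeds, rounding entry $(i,j-n_1)$ of $\wh M$ gives $\sum_{t\le d'}X_{ti}X_{tj}$ exactly. Theorem~\ref{thm:rows} shows that $Ts=\Omega(d')$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

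Write $X=Z+E$ with $Z=XP_L$. Let $\mathcal U_{ij}$ be the span of $E_i$, $E_j$ and the columns of $Z$. It has dimension at most $r+2$. Apply Lemma~\ref{lem:ose} with $\eta=\eps/2$ and $\delta=\gamma/n^2$ to each $\mathcal U_{ij}$, and assume that all the conclusions hold.

For a feasible $W$, define the symmetric bilinear form $D_W(u,v)=u^T(\Pi^TW\Pi-I)v$. For $u,v\in\mathcal U_{ij}$,
\begin{equation}\label{eq:form}
|D_W(u,v)|\le\tfrac\eps2\|u\|\|v\|+\eps\|\Pi u\|\|\Pi v\|\le\big(\tfrac\eps2+\eps(1+\tfrac\eps2)\big)\|u\|\|v\|\le2\eps\|u\|\|v\|.
\end{equation}
Taking $u=X_i$ and $v=X_j$, and summing squares, proves the second bound in the theorem.

For the first bound, write $\wt X^TW\wt X-X^TX=M^W+R^W$, where $M^W=Z^T(\Pi^TW\Pi-I)Z\in\cS(L)$. By Eq.~\eqref{eq:form},
\[
|R^W_{ij}|\le2\eps\big(\|Z_i\|\|E_j\|+\|E_i\|\|Z_j\|+\|E_i\|\|E_j\|\big).
\]
The triangle and Cauchy--Schwarz inequalities show that both $\|R^W\|_F$ and $\sum_i|R^W_{ii}|$ are at most
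\[
2\eps\big(2\|Z\|_F\|E\|_F+\|E\|_F^2\big)\le6\eps\|X\|_F\|E\|_F=:\alpha.
\]

We now find a feasible $W_0$ with $M^{W_0}=0$. Let $U$ be an orthonormal basis of the column space of $Z$, and put $G=\Pi U$. Then $\|G^TG-I\|\le\eps/2$. Set
\[
W_0=I-G(G^TG)^{-1}G^T+G(G^TG)^{-2}G^T,
\]
with $W_0=I$ if $Z=0$. Each eigenvalue of $W_0$ is $1$ or the reciprocal of an eigenvalue of $G^TG$. Hence $\|W_0-I\|\le\eps$. Also $G^TW_0G=I$, so $M^{W_0}=0$.

The objective in Eq.~\eqref{eq:fit} equals $\sum_i|M^W_{ii}+R^W_{ii}|$. It is at most $\alpha$ at $W_0$, and therefore at the minimizer $W$. Thus $\sum_i|M^W_{ii}|\le2\alpha$. Definition~\ref{def:rigid} now gives
\[
\|\wh M-A^TB\|_F\le\|M^W_{AB}\|_F+\|R^W\|_F\le(2\mu(L)+1)\alpha,
\]
which is Eq.~\eqref{eq:tail}. \qed

\subsection{Proof of Proposition~\ref{prop:generic}}

{\bf Part (a).} Here $M=\alpha vv^T$ for a vector $v=(v_A,v_B)$. We have $\|M_{AB}\|_F=|\alpha|\|v_A\|\|v_B\|\le\frac12\sum_i|M_{ii}|$.

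{\bf Part (b).} The matrices $vv^T$ span the symmetric $r\times r$ matrices, a space of dimension $r(r+1)/2$. If $n\ge r(r+1)/2$, the matrices $V_iV_i^T$ span this space for some $V$. This is witnessed by a nonzero minor, so it holds for generic $V$. A zero diagonal in $V^THV$ then forces $H=0$.

Suppose $n<r(r+1)/2$. For linearly independent $V_1$ and $V_n$, the matrices $V_1V_1^T$, $V_nV_n^T$ and $V_1V_n^T+V_nV_1^T$ are linearly independent. We can choose $V_2,\dots,V_{n-1}$ in turn so that adding each $V_iV_i^T$ preserves independence. These $n+1$ matrices are therefore independent for generic $V$. Some symmetric $H$ is then orthogonal to all the $V_iV_i^T$ and has $V_1^THV_n\ne0$. So $L$ is not rigid.

{\bf Part (c).} Let $g\sim\mathcal N(0,I_r)$ and $\xi=g^THg$ for a symmetric $H$. Then $\E\xi^2\ge2\|H\|_F^2$. Gaussian hypercontractivity gives $\|\xi\|_{L^4}\le3\|\xi\|_{L^2}$ for polynomials of degree two, and H\"older's inequality gives $\|\xi\|_{L^2}^3\le\|\xi\|_{L^1}\|\xi\|_{L^4}^2$. Hence $\E|\xi|\ge\frac{\sqrt2}9\|H\|_F\ge0.15\|H\|_F$. Put
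\[
\Delta=\sup_{\|H\|_F\le1}\Big(\E|g^THg|-\frac1n\sum_i|V_i^THV_i|\Big)\ge0.
\]
Let $\sigma_i$ be independent uniform signs. Symmetrization and the contraction principle~\cite{lt} give
\[
\E\Delta\le2\,\E\Big\|\frac1n\sum_i\sigma_iV_iV_i^T\Big\|_F\le2\sqrt{\frac{r(r+2)}n}.
\]
Also $\E\|VV^T/n-I\|_F^2=r(r+1)/n$. For large $C_2$, Markov's inequality shows that $\Delta\le0.05$ and $\|V\|^2\le2n$ with probability at least $1-\gamma$. On this event every $M=V^THV$ has $\sum_i|M_{ii}|\ge0.1n\|H\|_F$ and $\|M\|_F\le2n\|H\|_F$. \qed

\subsection{Lower bounds in Remarks 3 and 4}\label{app:tight}

{\bf Remark 3.} We use the Gap-Hamming bound~\cite{cr}: if two parties hold $x,y\in\{\pm1\}^d$, then distinguishing $x^Ty\ge2\sqrt d$ from $x^Ty\le-2\sqrt d$ with probability $2/3$ needs $\Omega(d)$ bits of communication.

Let $n_1=2$, $n_2=1$ and $L=\{(a,\,a+a'/m,\,a'):a,a'\in\R\}$, for any $m\ge1$. Every $M\in\cS(L)$ satisfies
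\[
M_{13}=\tfrac m2\big(M_{22}-M_{11}-M_{33}/m^2\big),\qquad M_{23}=\tfrac m2\big(M_{22}-M_{11}+M_{33}/m^2\big).
\]
The diagonal is arbitrary, so $\mu(L)=m/\sqrt2$. For any $0<\sigma\le1$, stream $X=[x\ \ x\ \ \sigma y]$ column by column. Then $\|X\|_F\le\sqrt{3d}$ and $\|X-XP_L\|_F\le\sigma\sqrt d/m$. An error of at most $\eps\mu(L)\|X\|_F\|X-XP_L\|_F$ determines $x^Ty$ to within $\sqrt{3/2}\,\eps d$. This is less than $2\sqrt d$ for $d=\lfloor1/\eps^2\rfloor$. Hence $\Omega(1/\eps^2)$ bits are needed, for every $m$ and $\sigma$.

{\bf Remark 4.} Let $L$ be any subspace that is not rigid, and let $d\ge\dim L$. Choose $M\in\cS(L)$ with zero diagonal, $M_{AB}\ne0$ and $\|M\|_F=1$. Put $t=1/(2\sqrt k)$, and choose real $d\times n$ matrices with Gram matrices $P_L$ and $P_L+tM$. Both have rows in $L$, and they have the same column norms.

Up to scaling, their Gaussian sketches are $k$ independent samples with these two covariances. Since $x-\ln(1+x)\le x^2$ for $|x|\le1/2$, the KL divergence of the second sketch from the first is at most $kt^2/2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. So no function of the sketch and the norms has error below $\|M_{AB}\|/(4\sqrt k)$ with probability $2/3$ on both inputs.

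\section{Related work}\label{sec:related}

{\bf Approximate matrix multiplication:}
Sarl\'os~\cite{sarlos} analyzed the product of sketches, Clarkson and Woodruff~\cite{cw} proved worst case space lower bounds, and Cohen, Nelson and Woodruff~\cite{cnw} obtained the spectral bound in terms of stable rank. Frequent Directions~\cite{fd} and Co-occurring Directions~\cite{cod} are exact at low rank when rows arrive whole. Two-sided sketches~\cite{cw,tyuc} accept entries in any order and recover a low rank input exactly, but they store factors with $d$ rows. Theorem~\ref{thm:main} determines when memory of that order is needed for the product alone.

{\bf Using known norms:}
Li, Hastie and Church~\cite{lhc} and Kang and Hooker~\cite{kh} use the norms of two vectors to reduce the variance of their estimated inner product. The rescaling in~\cite{wbsd} also works pair by pair. Recovering an unknown inner product from known lengths is an old idea in other fields. It is the metric step in the factorization method of Tomasi and Kanade~\cite{tk}, and its obstruction is the conic at infinity of rigidity theory~\cite{connelly}, from which we take our terminology. Our upper bounds apply this idea to a sketch. The same algebra appears in multiplicative secret sharing~\cite{cdm}.

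{\bf Streaming lower bounds:}
The passage from random order to a random partition among players is due to Chakrabarti, Cormode and McGregor~\cite{ccm}; see~\cite{as} for a later application. Summing a correlation bound over transcripts is the standard discrepancy method. The streaming XOR lemma of Assadi and N~\cite{an} concerns instances that arrive one after another. Our instances are the rows, which would be easy in that order.

{\bf Correlation bounds and parallel repetition:}
Linear independence of squares of linear forms is the criterion in the true complexity theory of Gowers and Wolf~\cite{gw}. Manners~\cite{manners} proved polynomial bounds over finite fields when all the squares are independent. Our setting resembles the asymmetric case posed there as Conjecture 1.1.7, and our quadratic trends correspond to his example of points on a conic. We neither use nor prove that conjecture.

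Bhangale et al.~\cite{bbklm} prove exponential decay of correlations like $\Lambda_d$ for three players with pairwise connected inputs. Parallel repetition has recently been treated for XOR games with any number of players~\cite{bm}, and with exponential bounds for all multiplayer games~\cite{expo}. In view of this work we do not claim exponential decay itself as new. Lemma~\ref{lem:xor} uses the random dealing to identify the limiting rate, and its proof does not depend on those results. The role of the empty view recalls anchored games~\cite{bvy}, and treating the remaining rows as an arbitrary environment follows the approach of Dinur and Steurer~\cite{ds}. The differencing step in Lemma~\ref{lem:hard} is the classical method for functional equations of Fr\'echet type.

\end{document}
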